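\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
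\DeclareMathOperator{\Mix}{Mix}

\title{Rooted Trees Determine the Sample Complexity\\ of Whitening Spherical Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitening is the first step of moment-based estimation of a spherical Gaussian mixture model (GMM). Existing guarantees ask for a sample size $N$ at least proportional to the dimension $P$, and for every spike of the covariance to exceed the spectral phase transition. We show that almost every mixture needs neither condition, and we find the exact requirement. Let $r$ be the least integer such that there are at least $K$ rooted trees with at most $r$ vertices. A generic $K$-component mixture can be whitened consistently, in the local minimax sense, if and only if $N/P^{1-1/(2r)}\to\infty$. The exponent is $3/4$ for two components, $5/6$ for three or four, and $7/8$ for five to eight. We also prove that the weights and the Gram matrix of the means have minimax squared error of order $\min\{1,\,1/N+P^{2r-1}/N^{2r}\}$, for all $N$ and $P$. An algorithm running in time $O(NP)$ attains both limits. The lower bounds hold for all estimators, and come from an inequality that controls the total variation between two randomly rotated mixtures by their tree moments.
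\end{abstract}

\section{Introduction}\label{sec:intro}

Whitening turns the estimation of many latent variable models into an orthogonal tensor decomposition \cite{AGHKT,HK}. The standard example is the spherical Gaussian mixture model (GMM), in which one observes $N$ independent vectors
\begin{equation}\label{eq:gmm}
x_i\sim\sum\nolimits_{k=1}^K\omega_k\,\cN(\mu_k,\sigma^2I_P).
\end{equation}
A \emph{whitening matrix} is a $K\times P$ matrix $W$ such that
\begin{equation}\label{eq:white}
WM_2W^\top=I_K,\qquad\text{where}\quad M_2:=\sum\nolimits_k\omega_k\mu_k\mu_k^\top .
\end{equation}
It makes the vectors $\sqrt{\omega_k}\,W\mu_k$ orthonormal. They and the weights can then be read from the whitened third moment $\cM_3(W,W,W)$, where $\cM_d:=\sum_k\omega_k\mu_k^{\otimes d}$.

The usual estimate of $W$ comes from the leading eigenpairs of the sample covariance. Boudjemaa, Kalle, Mai, Goulart and F\'evotte \cite{BKMGF} showed that it fails in the large-dimensional regime (LDR), where $P/N=c$ is fixed. They repaired it with random matrix theory, provided that all $K$ nonzero eigenvalues of $M_2$ exceed $\sigma^2\sqrt c$. Below this level a sample eigenvector is asymptotically uninformative \cite{Paul}. Empirical Bayes PCA \cite{ZSF} also relies on supercritical spikes, while the sharp rates for estimating the whole mixture \cite{DWYZ,HC} vanish only if $N\gg P$.

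All these methods locate the means, at least partially, and for bounded means this takes order $P$ samples. However, \eqref{eq:white} only constrains the action of $W$ on $K$ vectors. Likewise, the weights and the dot products $\langle\mu_k,\mu_l\rangle$, which we call the \emph{shape} of the mixture, are a bounded number of scalars. How many samples do whitening and shape estimation really need?

We answer this question for every $K$. Let $r$ be the least integer such that there are at least $K$ unlabeled rooted trees with at most $r$ vertices. Around almost every shape, we prove that
\begin{enumerate}[(i)]
\item consistent whitening is possible if and only if $N/P^{1-1/(2r)}\to\infty$ (Theorems \ref{thm:upper} and \ref{thm:white});
\item the minimax squared error for the shape has order $\min\{1,\,1/N+P^{2r-1}/N^{2r}\}$ (Theorems \ref{thm:upper} and \ref{thm:shape}).
\end{enumerate}
The first thresholds are listed below. By Otter's count of trees \cite{Otter}, $r\sim\log K/\log 2.9557\ldots$ for large $K$.
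\begin{center}
\begin{tabular}{lccccccc}
\toprule
Components $K$ & 1 & 2 & 3--4 & 5--8 & 9--17 & 18--37 & 38--85\\
\midrule
Threshold for $N$ & $P^{1/2}$ & $P^{3/4}$ & $P^{5/6}$ & $P^{7/8}$ & $P^{9/10}$ & $P^{11/12}$ & $P^{13/14}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, a generic mixture can be whitened with error $N^{-1/2}$ throughout the LDR, even when no spike is visible in the spectrum.

For $K=1$, statement (ii) is the classical rate for a quadratic functional; see \cite{CCT}. The closest work beyond this case is that of Kong and Valiant \cite{KV} on explained variance in regression. They use statistics indexed by paths with $v$ vertices, whose variance is of order $P^{v-1}/N^v$, and prove lower bounds for that problem. Our estimator extends their statistics to trees. Contractions of tensors along graphs are standard invariant statistics \cite{KMW}, and tree polynomials are known to describe message passing \cite{MW}. The matrices that we diagonalize are pieces of the connection matrices of graph limit theory \cite{Lovasz}.

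Most of the work is in the lower bounds. Once $N\gg\sqrt P$, both mixtures to be compared are far from pure noise, so a second moment calculation against noise is of no use. Such planted-versus-planted problems have been studied for low-degree polynomial tests \cite{RSWY,SGSW}. Our comparison inequality (Theorem \ref{thm:tv}) covers all tests. Its proof runs the cavity method \cite{Talagrand} under several priors at once, and expands their posterior means over rooted trees with the same coefficients.

\section{Model and assumptions}\label{sec:model}

Write $M=[\mu_1,\dots,\mu_K]$, $G=M^\top M$ and $\Omega=\diag(\omega)$, so that $M_2=M\Omega M^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\odot$ the entrywise product, and $e_k$ the $k$th basis vector of $\RR^K$.

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] \textbf{Arbitrary aspect ratio.} $K$ and $\sigma^2$ are fixed, while $N\ge1$ and $P\ge K$ are arbitrary. We take $\sigma^2$ as known and rescale it to $1$; see Remark \ref{rem:sigma} for the unknown case.
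\item[(A2)] \textbf{Non-degenerate shape.} The shape $\theta=(\omega,G)$ lies in the set $\Theta$ defined by $\omega_k>0$, $\sum_k\omega_k=1$ and $G\succ0$.
\end{itemize}
The shape determines the mixture up to a rotation of $\RR^P$. We write $d(\theta,\theta')$ for the minimum of $\|\theta-\theta'\|$ over relabelings of the components. From here on, $c$ and $C$ are positive constants that may change from line to line and never depend on $N$ or $P$.

\paragraph{Tree moments.}
Let $\cS_j$ be the set of unlabeled rooted trees $S$ with $|S|\le j$ vertices, and let $\bullet$ be the tree with one vertex. For $j=1,2,\dots$, the set $\cS_j$ has $1,2,4,8,17,37,85,\dots$ elements. Put
\begin{equation}\label{eq:r}
r:=\min\{j:\#\cS_j\ge K\},\qquad \delta^2:=\frac1N+\frac{P^{2r-1}}{N^{2r}} .
\end{equation}
Deleting the root of $S$ leaves rooted trees $S_1,\dots,S_d$, called its \emph{branches}. Starting from $f_\bullet=(1,\dots,1)^\top$, define
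\begin{equation}\label{eq:trees}
f_S:=y_{S_1}\odot\dots\odot y_{S_d},\qquad b_S:=M\Omega f_S,\qquad y_S:=M^\top b_S=G\Omega f_S,\qquad t_S:=\omega^\top f_S .
\end{equation}
The vectors $f_S,y_S\in\RR^K$ and the \emph{tree moment} $t_S$ are polynomials in $\theta$. Expanding the recursion gives
\[
t_S=\sum_{z:\,V(S)\to\{1,\dots,K\}}\ \prod_{u\in V(S)}\omega_{z(u)}\prod_{uv\in E(S)}G_{z(u)z(v)},
\]
so $t_S$ does not depend on the root. Let $S\vee S'$ be obtained by merging the two roots, and $S^+$ by attaching a new root to the root of $S$. Then
\begin{equation}\label{eq:glue}
f_S\odot f_{S'}=f_{S\vee S'},\qquad y_S=f_{S^+},\qquad G\Omega\, y_S=y_{S^+}.
\end{equation}

We call $\theta$ \emph{regular} if the vectors $f_S$, $S\in\cS_r$, span $\RR^K$ and the entries of $y_\bullet=G\omega$ are distinct. The next two lemmas explain the role of $r$. The triangular construction in the first one is akin to the proof that the Runge--Kutta order conditions are independent \cite{Butcher}.

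\begin{lemma}[Almost every shape is regular]\label{lem:generic}
The regular shapes form an open subset of $\Theta$ whose complement has measure zero.
\end{lemma}

\begin{proof}
Openness is clear, and the entries of $G\omega$ are distinct almost everywhere. List the rooted trees by nondecreasing size, and call the first $K$ of them $T_1,\dots,T_K\in\cS_r$. The determinant of $[f_{T_1},\dots,f_{T_K}]$ is a polynomial $\Pi(L)$ in $L=G\Omega$. It suffices to show that $\Pi(G\Omega)\neq0$ for one probability vector $\omega$ and one symmetric matrix $G$.

We first build a strictly lower triangular $L$ with $\Pi(L)\ne0$, row by row. For such a matrix, $y_S(k)=\sum_{l<k}L_{kl}f_S(l)$, and $f_S(k)$ depends only on the first $k$ rows. Suppose that $(f_{T_j}(l))_{j,l<k}$ is invertible, which is true for $k=2$. By choosing row $k$, we can give arbitrary values to $\xi_j:=y_{T_j}(k)$, $j<k$. All branches of $T_1,\dots,T_k$ are among $T_1,\dots,T_{k-1}$, so $f_{T_1}(k),\dots,f_{T_k}(k)$ are distinct monomials in the $\xi_j$. The determinant of $(f_{T_j}(l))_{j,l\le k}$ is a linear combination of these monomials, and the last coefficient is nonzero. Some choice of row $k$ therefore makes it nonzero.

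Now take $\omega_k\propto\tau^k$, $G_{kk}=0$, and $G_{kl}=G_{lk}=L_{kl}/\omega_l$ for $l<k$. As $\tau\downarrow0$ we have $G\Omega\to L$, so $\Pi(G\Omega)\ne0$ for small $\tau$.
\end{proof}

\begin{lemma}[A direction that small trees miss]\label{lem:blind}
For every $\theta=(\omega,G)\in\Theta$ there is a unit vector $w\in\RR^K$ such that $\theta(s):=(\omega,G+sww^\top)$ satisfies $t_T(\theta(s))=t_T(\theta)$ for all $s$ and all $T\in\cS_{2r-1}$.
\end{lemma}

\begin{proof}
Since $\#\cS_{r-1}<K$, we can take $w$ orthogonal to $\Omega f_S(\theta)$ for all $S\in\cS_{r-1}$. By induction in \eqref{eq:trees}, $f_S(\theta(s))$ and $y_S(\theta(s))$ do not depend on $s$ for these $S$. Root $T$ at a centroid. Each branch then has at most $\lfloor|T|/2\rfloor\le r-1$ vertices, so $f_T$ and $t_T$ do not depend on $s$.
\end{proof}

\section{Whitening with fewer samples than dimensions}\label{sec:upper}

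\paragraph{Population whitening over trees.}
We apply the procedure of \cite{HK}, whitening followed by diagonalization, to matrices indexed by trees instead of coordinates. Let $\theta$ be regular, with components ordered by increasing $y_\bullet(k)$. Let $F$ have columns $f_S$, $S\in\cS_r$, and set
\begin{equation}\label{eq:H}
H_0:=F^\top\Omega F,\qquad H_1:=F^\top\Omega\diag(y_\bullet)F,\qquad H_2:=F^\top\Omega G\Omega F .
\end{equation}
By \eqref{eq:glue}, their $(S,S')$ entries are the moments of the trees $S\vee S'$, $S\vee S'\vee\bullet^+$ and $S^+\vee S'$. These have at most $2r$ vertices.

The matrix $H_0$ has rank $K$. Write its reduced spectral decomposition as $U\Gamma U^\top$ and put $R=U\Gamma^{-1/2}$. Then $O:=\Omega^{1/2}FR$ is orthogonal and $R^\top H_1R=O^\top\diag(y_\bullet)O$. This matrix has simple eigenvalues, with eigenvectors $o_k=O^\top e_k$. The vectors $a_k:=Ro_k$ satisfy $\Omega^{1/2}Fa_k=e_k$, and hence
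\begin{equation}\label{eq:recover}
\sqrt{\omega_k}=(H_0a_k)_\bullet,\qquad G_{kl}=\frac{a_k^\top H_2a_l}{\sqrt{\omega_k\omega_l}},\qquad \mu_k=\frac1{\sqrt{\omega_k}}\sum_{S\in\cS_r}(a_k)_S\,b_S .
\end{equation}
The first identity also fixes the sign of $o_k$. Finally, $W=\Omega^{-1/2}G^{-1}M^\top$ satisfies $WM=\Omega^{-1/2}$, so it is a whitening matrix.

\paragraph{Tree moment estimation.}
Let $\cH_d(x):=\E_g(x+\sqrt{-1}\,g)^{\otimes d}$, with $g\sim\cN(0,I_P)$, be the Hermite tensor. It is unbiased for $\cM_d$ under \eqref{eq:gmm}. Split the sample into $2r$ batches of size $\lfloor N/2r\rfloor$. Given $S\in\cS_{2r}$, assign distinct batches to its vertices, and define from the leaves to the root
\begin{equation}\label{eq:est}
\hat b_S:=\widehat\cM_{d+1}(\hat b_{S_1},\dots,\hat b_{S_d},\,\cdot\,),\qquad \hat t_S:=\widehat\cM_d(\hat b_{S_1},\dots,\hat b_{S_d}),
\end{equation}
where $\widehat\cM_d$ is the average of $\cH_d(x_i)$ over the batch of the root. No tensor has to be stored. Indeed, $\cH_d(x)(u_1,\dots,u_d)$ is a sum over partial matchings of $\{1,\dots,d\}$, with a factor $-u_a^\top u_b$ for each pair and a factor $x^\top u_a$ for each unmatched index. Thus \eqref{eq:est} costs $O(NP)$ operations.

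\begin{lemma}[Variance of tree statistics]\label{lem:var}
Let $N\ge2r$ and $\gamma=1+P/N$. The estimators \eqref{eq:est} are unbiased and, uniformly over bounded means,
\[
\Cov(\hat b_S)\preceq C\,\frac{\gamma^{|S|-1}}{N}\,I_P,\qquad \Var(\hat t_S)\le C\,\frac{\gamma^{|S|-1}}{N}.
\]
\end{lemma}

\begin{proof}
The tensor $\cH_d(\mu+g)$ is the sum of the $2^d$ tensors obtained by placing $\cH_j(g)$ on $j$ of the indices and $\mu$ on each of the others. Since $\E\langle A,\cH_j(g)\rangle^2\le j!\|A\|^2$, we get $\E\langle A,\cH_d(x_i)\rangle^2\le C\|A\|^2$ for every tensor $A$.

We use induction on $|S|$. The vectors $\hat b_{S_a}$ and the root batch are independent, which gives unbiasedness. The induction hypothesis gives $\E\|\hat b_{S_a}\|^2\le C+CP\gamma^{|S_a|-1}/N\le C\gamma^{|S_a|}$. Fix a unit vector $u$ and condition on the $\hat b_{S_a}$. The conditional variance of $u^\top\hat b_S$ is at most $CN^{-1}\prod_a\|\hat b_{S_a}\|^2$, whose mean is at most $C\gamma^{|S|-1}/N$. The conditional mean is $\sum_k\omega_k(u^\top\mu_k)\prod_a\mu_k^\top\hat b_{S_a}$, and the $k$th product has variance at most
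\[
\prod\nolimits_a\big(y_{S_a}(k)^2+C\gamma^{|S_a|-1}/N\big)-\prod\nolimits_a y_{S_a}(k)^2\le C\gamma^{|S|-1}/N .
\]
The same argument without $u$ applies to $\hat t_S$.
\end{proof}

The error of $\hat b_S$ may have a very large norm. It is nevertheless small along each $\mu_k$, and whitening needs nothing more.

\begin{tcolorbox}[breakable,sharp corners,boxrule=0.4pt,colback=white,colframe=black,title=Algorithm 1: Tree whitening]
\textbf{Input:} samples $x_1,\dots,x_N$ and the number of components $K$.\\
\textbf{Output:} a shape $\hat\theta=(\hat\omega,\widehat G)$ and a $K\times P$ matrix $\widehat W$ (both zero if a step is undefined).
\begin{enumerate}[1)]
\item \textbf{Tree statistics.} Compute $\hat b_S$ for $S\in\cS_r$, and one estimate $\hat t_T$ for each unrooted tree with at most $2r$ vertices. Fill in $\widehat H_0,\widehat H_1,\widehat H_2$ accordingly.
\item \textbf{Whitening over trees.} From the $K$ leading eigenpairs of $\widehat H_0$, form $\widehat R=\widehat U\widehat\Gamma^{-1/2}$.
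\item \textbf{Spectral step.} Let $\hat o_1,\dots,\hat o_K$ be unit eigenvectors of $\widehat R^\top\widehat H_1\widehat R$, by increasing eigenvalue. Set $\hat a_k=\pm\widehat R\hat o_k$, with the sign that makes $(\widehat H_0\hat a_k)_\bullet$ positive.
\item \textbf{Estimates.} Compute $\hat\omega$, $\widehat G$ and $\widehat M=[\hat\mu_1,\dots,\hat\mu_K]$ by substitution in \eqref{eq:recover}. Set $\widehat W=\widehat\Omega^{-1/2}\widehat G^{-1}\widehat M^\top$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Accuracy of tree whitening]\label{thm:upper}
Every regular shape has a neighborhood $\cU$ such that, for all $N$, $P$ and all mixtures with shape $\theta\in\cU$ (components ordered as above), Algorithm 1 satisfies
\[
\E\min\big\{1,\ \|\hat\theta-\theta\|^2+\|\widehat WM-\Omega^{-1/2}\|^2\big\}\le C\delta^2 .
\]
In particular, if $N/P^{1-1/(2r)}\to\infty$, then in probability
\[
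\widehat WM_2\widehat W^\top\to I_K,\qquad \cM_3(\widehat W,\widehat W,\widehat W)-\sum\nolimits_k\hat\omega_k^{-1/2}e_k^{\otimes3}\to0 .
\]
\end{theorem}

\begin{proof}
The bound is trivial for $N<2r$. Otherwise, let $\xi=\sum_T|\hat t_T-t_T|+\sum_S\|M^\top(\hat b_S-b_S)\|$, the sums being over the trees in Step 1. Lemma \ref{lem:var} gives $\E\xi^2\le C\delta^2$.

At a regular shape, the $K$ leading eigenvalues of $H_0$ are separated from the others, and $R^\top H_1R$ has simple spectrum. Also, $Ro_k$ is unchanged when $R$ is multiplied on the right by an orthogonal matrix. Hence $(\hat a_k)_k$, $\hat\omega$ and $\widehat G$ are smooth functions of $(\widehat H_0,\widehat H_1,\widehat H_2)$ near its true value. Uniformly over a small neighborhood $\cU$, their errors are therefore at most $C\xi$ on an event $\{\xi\le c\}$. On this event \eqref{eq:recover} gives $\|\widehat M^\top M-G\|\le C\xi$, and so $\|\widehat WM-\Omega^{-1/2}\|\le C\xi$. The complementary event has probability at most $C\delta^2$.
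\end{proof}

\begin{remark}[Large-dimensional regime]
When $P/N$ is fixed, $\delta$ has order $N^{-1/2}$, with no condition on the spikes. Moreover $\E\|\hat b_S\|^2\le C\gamma^{|S|}$, so $\|\widehat W\|$ is bounded in probability and the whitened data have bounded noise. When $N\ll P$, the norm of $\widehat W$ may grow like $(P/N)^{r/2}$. In neither case is $\hat\mu_k$ claimed to be close to $\mu_k$ in norm.
\end{remark}

\begin{remark}[Unknown variance]\label{rem:sigma}
One can build the Hermite tensors with the estimator $\hat\sigma^2=\frac1{NP}\sum_i\|x_i\|^2$ used in \cite{BKMGF}. Its error $\xi=\sigma^2-\hat\sigma^2$ is of order $P^{-1}+(NP)^{-1/2}$ in probability. The resulting tensor is a sum over partial matchings, with $\xi I_P$ on each matched pair and the correct Hermite tensor on the other indices. An identity matrix joins two edges at a vertex and so cuts the tree into smaller trees. Each statistic thus changes by a polynomial in $\xi$ without constant term, whose coefficients are products of statistics of trees that are no larger. If $\delta$ is bounded, then $\hat t_T$ and $M^\top\hat b_S$ change by order $|\xi|$ in probability. The limits in Theorem \ref{thm:upper} therefore persist as $P\to\infty$.
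\end{remark}

\begin{example}
For $K=2$ we have $r=2$. With $\bar\mu=\omega_1\mu_1+\omega_2\mu_2$, the algorithm uses the four tree moments
\[
\|\bar\mu\|^2,\qquad \bar\mu^\top M_2\bar\mu,\qquad \bar\mu^\top M_2^2\bar\mu,\qquad \cM_3(\bar\mu,\bar\mu,\bar\mu).
\]
The shape is regular exactly when $\langle\mu_1-\mu_2,\bar\mu\rangle\ne0$. For means of equal norm, this says $\omega_1\ne\omega_2$. The mixture in Figure 1 of \cite{BKMGF}, with weights $0.567$ and $0.433$, can thus be whitened from $N\gg P^{3/4}$ samples at any fixed signal-to-noise ratio. The symmetric mixture in their Figure 2 belongs to the exceptional set.
\end{example}

\section{Comparing mixtures through their tree moments}\label{sec:compare}

Let $\sP_\theta$ be the law of the $N$ samples when $M=OG^{1/2}$, where $O$ is a uniformly distributed $P\times K$ matrix with orthonormal columns. We now show that the variances in Lemma \ref{lem:var} describe what any method can learn about $\theta$.

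\begin{theorem}[Comparison by trees]\label{thm:tv}
Let $\cK\subset\Theta$ be compact and convex, and let $m\ge1$. There is a constant $C$ such that, for all $\theta,\theta'\in\cK$ and all $N,P$,
\begin{equation}\label{eq:tv}
\TV(\sP_\theta,\sP_{\theta'})^2\le C\Big(\frac NP+\sum_{T\in\cS_m}\frac{N^{|T|}}{P^{|T|-1}}\big(t_T(\theta)-t_T(\theta')\big)^2+\frac{N^{m+1}}{P^m}\|\theta-\theta'\|^2\Big).
\end{equation}
\end{theorem}

The proof occupies this section. We reveal the samples one at a time. The law of the next sample is nearly a GMM centered at the posterior means (Section \ref{ssec:post}). These means have a tree expansion (Section \ref{ssec:exp}), and so the predictions made under two shapes differ only through their tree moments (Section \ref{ssec:tv}).

\paragraph{Gaussian priors.}
For later use we treat $J\ge2$ shapes $\theta_j=(\omega^{(j)},G_j)\in\cK$ together. Constants depend only on $(\cK,m,J)$. We assume that $\eps:=N/P\le\eps_0$ for a small constant $\eps_0$, which also forces $P$ to be large. Set
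\[
\Delta_T:=\max_j|t_T(\theta_j)-t_T(\theta_1)|,\qquad \Delta:=\max_j\|\theta_j-\theta_1\|,\qquad \eta^2:=\sum_{T\in\cS_m}\eps^{|T|-1}\Delta_T^2+\eps^m\Delta^2 .
\]
Under the model $\sQ_j$, with expectation $\E_j$, the rows of $M$ are independent $\cN(0,G_j/P)$ vectors, the labels $z_i$ are independent with law $\omega^{(j)}$, and $x_i\sim\cN(\mu_{z_i},I_P)$. For $n\le N$, let $X_n=[x_1,\dots,x_n]$, let $q_j(X_n)$ be its density, and put $\bar M_j=\E_j[M\mid X_n]$. Let $Z$ be the $n\times K$ matrix with rows $e_{z_i}^\top$.

\paragraph{Three classical inequalities.}
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $P\times n$ matrix, $n\le P$, lie within $\sqrt n+t$ of $\sqrt P$ \cite{DS}.
\item[(F2)] Let $z_1,\dots,z_n$ have a positive law on a finite product set. Suppose that changing one conditioning variable moves the law of any $z_i$ given the others by at most $1/(2n)$ in total variation. Then $\Var f\le\sum_i\operatorname{osc}_i(f)^2$, where $\operatorname{osc}_i(f)$ is the largest change of $f$ caused by changing $z_i$. This is a special case of F\"ollmer's covariance estimate \cite{Follmer}.
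\item[(F3)] A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq cI$, satisfies $\Var f\le c^{-1}\E\|\nabla f\|^2$ \cite{BL}.
\end{itemize}

\paragraph{A measure common to all models.}
For a small constant $\alpha<1$, chosen before $\eps_0$, define
\[
\cG_n:=\{\|X_n^\top X_n/P-I_n\|_\op\le\alpha\},\qquad d\nu_n:=\mathbf 1_{\cG_n}\min\nolimits_jq_j(X_n)\,dX_n ,
\]
with $\nu_0$ of mass one. Given $Z$, the rows of $X_n$ are independent $\cN(0,I_n+ZG_jZ^\top/P)$ vectors, and $\|ZG_jZ^\top/P\|_\op\le C\eps$. Hence (F1) gives $\sQ_j(\cG_n^c)\le2e^{-cP}$. The measure $\nu_n$ is invariant under permutations of the samples and is bounded above by every $\sQ_j$. Deleting a column maps $\cG_n$ into $\cG_{n-1}$, and $\min_jq_j(X_n)\le\min_jq_j(X_{n-1})\sum_lq_l(x_n\mid X_{n-1})$. Thus, for $f\ge0$,
\begin{equation}\label{eq:peel}
\int f\,d\nu_n\le\sum\nolimits_l\int\E_l[f\mid X_{n-1}]\,d\nu_{n-1}.
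\end{equation}

\subsection{Posterior fluctuations}\label{ssec:post}

In this subsection we fix $j$ and drop it from the notation. Put
\[
D:=Z^\top Z/P=\diag(Z^\top\mathbf 1)/P,\qquad \Psi=\Psi(D):=(G^{-1}+D)^{-1}.
\]
Then $cI\preceq\Psi\preceq CI$. Given $X_n$ and $Z$, Gaussian conjugacy gives
\begin{equation}\label{eq:post}
M=P^{-1}X_nZ\Psi+\Xi,\qquad\text{where the rows of $\Xi$ are independent }\cN(0,\Psi/P).
\end{equation}
On $\cG_n$ the first term has norm at most $C\sqrt\eps$, and therefore
\begin{equation}\label{eq:tail}
\E\big[e^{cP\|M\|^2}\mid X_n\big]\le e^{CP}.
\end{equation}
By Jensen's inequality, on $\cG_n$ we have $\|\bar M\|\le C$ and, for every fixed $a$ and every unit vector $u$ depending on $X_n$,
\begin{equation}\label{eq:mom}
\E\big[|u^\top x_{n+1}|^a\mid X_n\big]\le C_a .
\end{equation}
The next proof adapts the auxiliary Gaussian field of Bauerschmidt and Bodineau \cite{BB}.

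\begin{lemma}[Posterior covariance]\label{lem:cov}
On $\cG_n$, we have $\Cov(M\mid X_n)\preceq(C/P)I_{PK}$.
\end{lemma}

\begin{proof}
All laws in this proof are conditional on $X_n$. We first show that $\Cov(Z)\preceq CI$. Integrating out $M$, the law of $Z$ is proportional to
\[
(\det\Psi)^{P/2}\exp\Big(\frac1{2P}\tr(\Psi Z^\top X_n^\top X_nZ)\Big)\prod\nolimits_i\omega_{z_i}.
\]
Write $X_n^\top X_n/P=(1-\alpha)I_n+A^2$, with $A$ symmetric and $\|A\|_\op^2\le2\alpha$. By a Gaussian integral over $Y\in\RR^{n\times K}$, the law of $Z$ is the marginal of a pair $(Y,Z)$ with density proportional to
\[
\exp\Big(-\tfrac12\tr\big(Y(G^{-1}+D)Y^\top\big)+\langle Y,AZ\rangle+P\varphi(D)\Big)\prod\nolimits_i\omega_{z_i},
\]
where $\varphi(D)=\frac{1-\alpha}2\tr(\Psi D)+\frac{1-n/P}2\log\det\Psi$.

Given $Y$, only the term $P\varphi(D)$ couples different labels. One label moves $D$ by $O(1/P)$ and $\varphi$ has bounded second derivatives, so the mixed differences of this term are $O(1/P)$. Since $n\le\eps_0P$, (F2) applies and gives $\Cov(Z\mid Y)\preceq CI$ for every $Y$.

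The marginal density $e^{-V}$ of $Y$ satisfies
\[
\nabla^2V=I_n\otimes\big(G^{-1}+\E[D\mid Y]\big)-\Cov(AZ-YD\mid Y).
\]
On the ball $\|Y\|^2\le P$, the linear map $Z\mapsto AZ-Y\diag(Z^\top\mathbf 1)/P$ has norm at most $\sqrt{2\alpha}+\sqrt\eps$. So $\nabla^2V\succeq cI$ on this ball when $\alpha$ and $\eps_0$ are small. For $\|a\|=1$, the gradient of $Y\mapsto\E[\langle a,Z\rangle\mid Y]$ is $\Cov(\langle a,Z\rangle,AZ-YD\mid Y)$, which is bounded on the ball. By (F3) and the law of total variance, $\langle a,Z\rangle$ has bounded variance conditionally on $\|Y\|^2\le P$. Given $Z$, the matrix $Y$ is Gaussian with mean $AZ\Psi$, of squared norm at most $Cn$, and covariance $I_n\otimes\Psi$. It therefore leaves the ball with probability at most $e^{-cP}$. As $\|Z\|^2=n\le P$, we conclude that $\Cov(Z)\preceq CI$.

It follows that $\E\|D-\E D\|^2\le Cn/P^2$. Thus $Z\Psi(D)$ differs from $Z\Psi(\E D)$ by a term of mean square at most $Cn^2/P^2$, and $\Cov(Z\Psi)\preceq CI$. The lemma now follows from \eqref{eq:post} and $\|X_n\|_\op^2\le2P$.
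\end{proof}

For $B\in\RR^{P\times K}$, let $\Mix(\omega,B)$ be the GMM with weights $\omega$ and means $Be_k$. Define vectors in $\RR^K$ by
\[
\ell(B,x)_k:=\exp\big(x^\top Be_k-\tfrac12\|Be_k\|^2\big),\qquad \phi(\omega,B,x):=\frac{\ell(B,x)}{\omega^\top\ell(B,x)} .
\]
Then $\omega^\top\ell$ is the density of $\Mix(\omega,B)$ with respect to $\cN(0,I_P)$, and $\Omega\phi$ is the posterior law of the label of $x$. Since the weights are bounded below, $\phi$ is bounded, and all derivatives of positive order of $\phi$ and $\log\omega^\top\ell$ in the variables $(\omega,\log\ell)$ are bounded. We use the Hellinger distance $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$, which satisfies
\begin{equation}\label{eq:hlip}
h\big(\Mix(\omega,B),\Mix(\omega',B')\big)\le C\big(\|\omega-\omega'\|+\|B-B'\|\big).
\end{equation}
Finally, let $p_i(X_n)\in\RR^K$ have entries $\sQ(z_i=k\mid X_n)/\omega_k$.

\begin{lemma}[Predicting one more sample]\label{lem:pred}
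On $\cG_n$, with $\bar M=\E[M\mid X_n]$,
\[
h^2\big(q(\cdot\mid X_n),\Mix(\omega,\bar M)\big)\le\frac CP,\qquad
\E\big[\|p_{n+1}(X_{n+1})-\phi(\omega,\bar M,x_{n+1})\|^2\mid X_n\big]\le\frac CP .
\]
\end{lemma}

\begin{proof}
Let $\mu_k,\mu_k'$ be independent posterior draws of the $k$th mean, and let $\xi=\langle\mu_k-\bar Me_k,\mu_k'-\bar Me_k\rangle$. Then $\E\xi=0$ and $\E\xi^2=\tr(\Cov(\mu_k\mid X_n)^2)\le C/P$ by Lemma \ref{lem:cov}. Given $X_n$ and $z_{n+1}=k$, the $\chi^2$ divergence of the law of $x_{n+1}$ from $\cN(\bar Me_k,I_P)$ equals
\[
\E e^{\xi}-1\le\E[\xi^2e^{|\xi|}]\le C\,\E\xi^2+e^{-P}\le C/P .
\]
Here \eqref{eq:tail} bounds the contribution of $\{|\xi|>C'\}$ by $e^{-P}$, for a large constant $C'$.

Let $u_k(x)$ be the joint density of $(z_{n+1},x_{n+1})$ at $(k,x)$ given $X_n$, and let $v_k(x)$ be its analogue under $\Mix(\omega,\bar M)$. Since $h^2\le\chi^2$, we have $\int\|\sqrt u-\sqrt v\|^2dx\le C/P$. Summing out the label gives the first claim. The second follows by integrating the elementary inequality
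\[
\|u\|_1\,\big\|u/\|u\|_1-v/\|v\|_1\big\|^2\le16\,\|\sqrt u-\sqrt v\|^2 .\qedhere
\]
\end{proof}

\subsection{Tree expansion of the posterior means}\label{ssec:exp}

A \emph{template of scale} $\rho>0$ is a map from $\cK$ to $\RR^{P\times K}$ of the form
\begin{equation}\label{eq:template}
B(\theta)=\sum_{S\in\cS_m}w_S\,y_S(\theta)^\top+V,\qquad \|w_S\|\le\rho^{|S|},\quad \|V\|\le\rho^{m+1},
\end{equation}
where $w_S\in\RR^P$ and $V\in\RR^{P\times K}$ do not depend on $\theta$. We associate with it
\[
g(x):=1+\sum_{S\in\cS_m}\frac{|w_S^\top x|}{\rho^{|S|}}+\frac{\|V^\top x\|}{\rho^{m+1}},\qquad
\zeta(\rho):=\sum_{T\in\cS_m}\rho^{|T|-1}\Delta_T+(\rho^m+\rho^{2m+2})\Delta .
\]

\begin{lemma}[Bayes' rule preserves tree expansions]\label{lem:taylor}
For every template $B$ of scale $\rho$ and every $x$, there are scalars $c_S$ and a vector $v\in\RR^K$ such that $|c_S|\le Cg(x)^C\rho^{|S|-1}$, $\|v\|\le Cg(x)^C\rho^m$ and, for all $j$,
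\begin{equation}\label{eq:taylor}
\Big\|\phi\big(\omega^{(j)},B(\theta_j),x\big)-\sum_{S\in\cS_m}c_Sf_S(\theta_j)-v\Big\|\le Cg(x)^C\zeta(\rho).
\end{equation}
Moreover,
\begin{equation}\label{eq:htemp}
h\big(\Mix(\omega^{(j)},B(\theta_j)),\Mix(\omega^{(1)},B(\theta_1))\big)\le C\zeta(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Write $g=g(x)$. If $\rho>1$, take $c_S=0$ and $v=\phi(\omega^{(1)},B(\theta_1),x)$. As functions of $\theta$, $B(\theta)$ is $C\rho^m$-Lipschitz and $\log\ell(B(\theta),x)$ is $Cg\rho^{2m+2}$-Lipschitz. This gives \eqref{eq:taylor}, and \eqref{eq:htemp} follows from \eqref{eq:hlip}.

Let $\rho\le1$. For $\tau\in[0,1]$, define $B_\tau$ by multiplying $w_S$ by $(\tau/\rho)^{|S|}$ and $V$ by $(\tau/\rho)^{m+1}$. Thus $B_0=0$ and $B_\rho=B$. The vector $\log\ell(B_\tau(\theta),x)$ is a polynomial in $(\tau,\theta)$ with coefficients bounded by $Cg$. For $1\le a\le m$, its coefficient of $\tau^a$ is
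\[
\rho^{-a}\Big(\sum_{|S|=a}(w_S^\top x)\,y_S(\theta)-\frac12\sum_{|S|+|S'|=a}(w_S^\top w_{S'})\,y_S(\theta)\odot y_{S'}(\theta)\Big).
\]
By \eqref{eq:glue}, this is a combination of vectors $f_T(\theta)$ over trees $T$ with $a$ edges. Numbers of edges add under $\odot$, so the same is true of the coefficient of $\tau^a$ in $\ell$. The coefficient of $\tau^a$ in $\omega^\top\ell$ is then a combination of the $t_T(\theta)$ over the same trees, and the constant term is $1$. Consequently, for $a\le m-1$, the coefficient of $\tau^a$ in $\phi$ is a sum of boundedly many terms
\begin{equation}\label{eq:terms}
\lambda\,f_S(\theta)\prod\nolimits_it_{T_i}(\theta),\qquad (|S|-1)+\sum\nolimits_i(|T_i|-1)=a,
\end{equation}
where $|\lambda|\le Cg^C$ and $\lambda$ does not depend on $\theta$.

Apply Taylor's formula of degree $m-1$ in $\tau$, with integral remainder, and evaluate at $\tau=\rho$. The remainder is bounded by $Cg^C\rho^m$ and is $Cg^C\rho^m$-Lipschitz in $\theta$. Now replace $\theta$ by $\theta_1$ in the remainder and in the factors $t_{T_i}$, but not in $f_S$. This defines $v$ and the $c_S$, with the stated bounds. At $\theta=\theta_j$ the replacement costs at most $Cg^C\zeta(\rho)$, because $\rho^a\le\rho^{|T_i|-1}$. This proves \eqref{eq:taylor}.

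The function $\log\omega^\top\ell$ has the same kind of expansion, without the factor $f_S$ in \eqref{eq:terms}. The densities $p,p'$ of the two mixtures in \eqref{eq:htemp} therefore satisfy $|\log(p/p')|\le Cg^C\zeta(\rho)$. Their means are bounded, so $g$ has bounded moments under both. We conclude with $h^2(p,p')\le\frac14\int(p+p')\log^2(p/p')$.
\end{proof}

The following proposition is the heart of the argument. A single template, computed from the data, approximates the posterior means of all $J$ models.

\begin{proposition}[A common expansion]\label{prop:exp}
For $0\le n\le N$ and $X_n\in\cG_n$, one can measurably define a template $B_n$ of scale $\rho_n$ such that
\[
A_n:=\int(\rho_n/\sqrt\eps)^{4m+4}d\nu_n\le C,\qquad
E_n:=\max_j\int\|\bar M_j-B_n(\theta_j)\|^2d\nu_n\le C\Big(\frac1P+\eps\eta^2\Big).
\]
\end{proposition}

\begin{proof}
Take $B_0=0$ and $\rho_0=\sqrt\eps$, so that $A_0=1$ and $E_0=0$. We construct $B_n$ from $B_{n-1}$ and derive recursions whose constants depend neither on $n$ nor on the choice of a small $\eps_0$. By the definitions,
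\begin{equation}\label{eq:zeta}
\int\zeta(\rho_n)^2d\nu_n\le C(1+A_n)\eta^2 .
\end{equation}

\emph{Step 1: the labels.} For each $i\le n$, apply Lemma \ref{lem:taylor} to $x_i$ and to the template $B_{n-1}$ computed from the other samples. This yields $c_{iS}$ and $v_i$. Write $p_{ji}$ for the vector $p_i(X_n)$ of model $j$, and define $\xi_{ji}$ by
\begin{equation}\label{eq:labels}
p_{ji}=\sum_{S\in\cS_m}c_{iS}f_S(\theta_j)+v_i+\xi_{ji}.
\end{equation}
We claim that
\begin{equation}\label{eq:xi}
\int\|\xi_{ji}\|^2d\nu_n\le C\big(P^{-1}+E_{n-1}+(1+A_{n-1})\eta^2\big).
\end{equation}
By symmetry take $i=n$, and put $M'=\E_j[M\mid X_{n-1}]$. First, replacing $p_{jn}$ by $\phi(\omega^{(j)},M',x_n)$ costs $C/P$ in mean square, by Lemma \ref{lem:pred} and $\nu_n\le\sQ_j$. Second, let $\Upsilon=M'-B_{n-1}(\theta_j)$. Replacing $M'$ by $B_{n-1}(\theta_j)$ changes $\phi$ by at most $C(\|\Upsilon^\top x_n\|+\|\Upsilon\|)$. For $\|\Upsilon\|\le1$ this follows from $\|M'\|\le C$, and for $\|\Upsilon\|>1$ from the boundedness of $\phi$. By \eqref{eq:peel} and \eqref{eq:mom}, the cost is $CE_{n-1}$. Third, the error in \eqref{eq:taylor} costs $C(1+A_{n-1})\eta^2$, by \eqref{eq:peel}, \eqref{eq:mom} and \eqref{eq:zeta}. This proves \eqref{eq:xi}.

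\emph{Step 2: the means.} By \eqref{eq:post}, $\bar M_j=P^{-1}X_n\E_j[Z\Psi(D)\mid X_n]$. Replace $D$ inside $\Psi$ by its prior mean $\frac nP\diag(\omega^{(j)})$, from which it deviates by at most $n/P^2$ in mean square under $\sQ_j$. Since $\|X_nZ\|\le CP$ on $\cG_n$, we obtain
\begin{equation}\label{eq:means}
\int\Big\|\bar M_j-\frac1P\sum_{i=1}^nx_i\big(\Lambda(\theta_j)p_{ji}\big)^\top\Big\|^2d\nu_n\le\frac CP,
\end{equation}
where $\Lambda(\theta):=(I+\frac nPL)^{-1}L$ and $L=G\Omega$. Also, on $\cG_n$, any scalars or vectors $a_i$ satisfy
\begin{equation}\label{eq:gain}
\Big\|\frac1P\sum_{i=1}^nx_ia_i^\top\Big\|^2\le2\eps\cdot\frac1n\sum_{i=1}^n\|a_i\|^2 .
\end{equation}

\emph{Step 3: the new template.} Set
\[
u_S=\frac1P\sum_ic_{iS}x_i,\qquad U=\frac1P\sum_ix_iv_i^\top,\qquad
\tilde\rho=\max\big\{\sqrt\eps,\ \max\nolimits_S\|u_S\|^{1/|S|},\ \|U\|^{1/(m+1)}\big\}.
\]
With $b=m+1-|S|$, the finite Neumann series reads
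\[
\Lambda f_S=\sum_{a=0}^{b-1}(-n/P)^aL^ay_S+(-n/P)^bL^b\Lambda f_S .
\]
By \eqref{eq:glue}, $L^ay_S=y_{S'}$ for a tree $S'$ with $|S|+a\le m$ vertices. Since $n/P\le\tilde\rho$, collecting terms gives
\[
\sum_{S\in\cS_m}u_S\big(\Lambda(\theta)f_S(\theta)\big)^\top+U\Lambda(\theta)^\top=\sum_{S\in\cS_m}w_S\,y_S(\theta)^\top+V(\theta).
\]
Here $w_S$ does not depend on $\theta$ and $\|w_S\|\le C\tilde\rho^{|S|}$, while the norm and the Lipschitz constant of $V(\theta)$ are at most $C\tilde\rho^{m+1}$. Let $B_n$ have coefficients $w_S$ and $V=V(\theta_1)$. It is a template of scale $\rho_n=C\tilde\rho$.

\emph{Step 4: the recursions.} Let $k=|S|$ and $b'=(4m+4)/k\ge2$. We use \eqref{eq:gain} with Jensen's inequality and symmetry, then the bound on $c_{nS}$ with \eqref{eq:peel} and \eqref{eq:mom}, and finally H\"older's inequality:
\[
\int\|u_S\|^{b'}d\nu_n\le C\eps^{b'/2}\!\int|c_{nS}|^{b'}d\nu_n\le C\eps^{b'/2}\!\int\rho_{n-1}^{b'(k-1)}d\nu_{n-1}\le C\eps^{2m+2}A_{n-1}^{1-1/k}.
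\]
The same holds for $U$ with $k=m+1$. Hence $A_n\le C(1+A_{n-1})^{m/(m+1)}$. The exponent is less than one, so $A_n$ is bounded uniformly in $n$.

Next, insert \eqref{eq:labels} into \eqref{eq:means}. The $\xi_{ji}$ are controlled by \eqref{eq:xi} and \eqref{eq:gain}, and $V(\theta_j)-V(\theta_1)$ has mean square at most $C\eps^{m+1}\Delta^2\le C\eps\eta^2$. Therefore
\[
E_n\le C/P+C\eps\eta^2+C\eps E_{n-1}.
\]
Choosing $\eps_0$ so that $C\eps_0\le1/2$ completes the proof.
\end{proof}

\subsection{Proof of the comparison inequality}\label{ssec:tv}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
If $N>\eps_0P$, the first term makes \eqref{eq:tv} trivial. Otherwise take $J=2$ and $(\theta_1,\theta_2)=(\theta,\theta')$. Write $q_j=q_j(X_n)$ and $\pi_j=q_j(\cdot\mid X_n)$, and let $\mathcal A_n=\int\frac{q_1q_2}{q_1+q_2}\,dX_n$. Then $\mathcal A_0=1/2$, and the Cauchy--Schwarz inequality gives
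\[
\frac12-\mathcal A_N=\int\frac{(q_1-q_2)^2}{4(q_1+q_2)}\,dX_N\ge\frac12\TV(\sQ_1,\sQ_2)^2,
\]
where the total variation is between the laws of $X_N$. The ratio $q_1/(q_1+q_2)$ is a martingale under $(\sQ_1+\sQ_2)/2$. Computing its squared increment yields
\[
\mathcal A_n-\mathcal A_{n+1}=\int\Big(\frac{q_1q_2}{q_1+q_2}\Big)^2\int\frac{(\pi_1-\pi_2)^2}{q_1\pi_1+q_2\pi_2}\,dx\,dX_n\le2\int\min(q_1,q_2)\,h^2(\pi_1,\pi_2)\,dX_n .
\]
The complement of $\cG_n$ contributes at most $Ce^{-cP}$. On $\cG_n$, Lemma \ref{lem:pred}, \eqref{eq:hlip} and \eqref{eq:htemp} give
\[
h^2(\pi_1,\pi_2)\le C\Big(\frac1P+\sum\nolimits_j\|\bar M_j-B_n(\theta_j)\|^2+\zeta(\rho_n)^2\Big).
\]
Integrating with Proposition \ref{prop:exp} and \eqref{eq:zeta}, and summing over $n<N$, we obtain
\begin{equation}\label{eq:tvQ}
\TV(\sQ_1,\sQ_2)^2\le C(\eps+N\eta^2).
\end{equation}
This is the right side of \eqref{eq:tv}, and it remains to change the prior. Under $\sQ_j$ we have $M=UG_j^{1/2}$, where $U$ has independent $\cN(0,1/P)$ entries. The polar factor $O$ of $U$ is uniformly distributed, and $\E\|U-O\|^2\le\E\|U^\top U-I_K\|^2\le C/P$. Conditioning on $U$ and on the labels, convexity bounds the Kullback--Leibler divergence between $\sQ_j$ and $\sP_{\theta_j}$ by $CN/P$. Pinsker's inequality finishes the proof.
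\end{proof}

\begin{remark}[Testing any two shapes]
Let $v$ be the least size of a tree whose moment differs between two fixed shapes, regular or not. Theorem \ref{thm:tv} with $m=v-1$ shows that $\TV(\sP_\theta,\sP_{\theta'})\to0$ if $N/P^{1-1/v}\to0$. Lemma \ref{lem:var}, applied with $v$ batches, shows that it tends to one if $N/P^{1-1/v}\to\infty$.
\end{remark}

\section{Application to spherical GMM estimation and whitening}\label{sec:lower}

We now prove that Theorem \ref{thm:upper} cannot be improved in either sense announced in the introduction. Both bounds hold on every nonempty open set of shapes, however small. The proofs keep $\omega$ fixed, so the bounds remain valid when the weights are known.

\subsection{Minimax rate for the shape}

\begin{theorem}[Lower bound for shape estimation]\label{thm:shape}
For every nonempty open $\cU\subset\Theta$ there is $c>0$ such that, for all $N$ and $P$,
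\[
\inf_{\hat\theta}\ \sup_{(\omega,M):\,\theta\in\cU}\ \E\min\{1,d(\hat\theta,\theta)^2\}\ \ge\ c\min\{1,\delta^2\}.
\]
On small neighborhoods of a regular shape, the minimax risk is therefore of order $\min\{1,\delta^2\}$.
\end{theorem}

\begin{proof}
Fix $\theta\in\cU$, and let $\cK=\{\theta(s):0\le s\le\bar s\}\subset\cU$ be a segment given by Lemma \ref{lem:blind}. Comparing traces gives $d(\theta(s),\theta)\ge s/\sqrt K$. Theorem \ref{thm:tv} with $m=2r-1$ gives
\[
\TV(\sP_\theta,\sP_{\theta(s)})^2\le C\big(N/P+s^2N^{2r}/P^{2r-1}\big).
\]
Take $s=c\min\{1,\delta\}$ with $c$ small, and let $\eps_1$ be a small constant. If $N\le\eps_1P$, then $\delta^2\le2P^{2r-1}/N^{2r}$, and the total variation is at most $1/2$. If $N>\eps_1P$, then $\delta^2\le C/N$. In that case, using the same rotation and the same labels under both laws bounds their Kullback--Leibler divergence by $CNs^2$, so the total variation is again at most $1/2$. Le Cam's two-point inequality concludes the proof.
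\end{proof}

\subsection{Exact threshold for whitening}

Theorem \ref{thm:shape} does not by itself rule out whitening. A matrix $\widehat W$ has $KP$ entries and may have a large norm, so it could conceivably suit all the shapes that the data leave undecided. Proposition \ref{prop:exp} turns this possibility into a statement about a polynomial, which is false.

\begin{theorem}[Lower bound for whitening]\label{thm:white}
Let $\cU\subset\Theta$ be nonempty and open, and let $\kappa>0$. There are $\beta>0$ and $P_0$ such that, whenever $P\ge P_0$ and $N\le\kappa P^{1-1/(2r)}$, every estimator $\widehat W$ with values in $\RR^{K\times P}$ satisfies
\[
\sup_{(\omega,M):\,\theta\in\cU}\ \Pr\big(\|\widehat WM_2\widehat W^\top-I_K\|_\op>\beta\big)\ge\beta .
\]
Hence, as $P\to\infty$, uniformly consistent whitening on a small neighborhood of a regular shape is possible if and only if $N/P^{1-1/(2r)}\to\infty$.
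\end{theorem}

\begin{proof}
Use the segment $\cK$ of the previous proof, with $m=2r-1$ and $J=2mK+1$. Fix distinct points $s_1,\dots,s_J\in[0,s_0]$, where $s_0\le\bar s$, and put $\theta_j=\theta(s_j)$. Every $\Delta_T$ with $T\in\cS_m$ vanishes and $\eps^{2r}\le\kappa^{2r}/P$, so $N\eta^2\le\kappa^{2r}s_0^2$. By \eqref{eq:tvQ}, we can fix $s_0$ so small that, for large $P$, the total mass of $\nu_N$ is at least
\[
1-\sum\nolimits_j\TV(\sQ_1,\sQ_j)-\sQ_1(\cG_N^c)\ge3/4 .
\]
From now on constants may depend on $\kappa$ and on the $s_j$, but not on $\beta$. Let $\mathcal F$ be the event that $\|\widehat WM\Omega M^\top\widehat W^\top-I_K\|_\op>\beta$. We claim that, for small $\beta$,
\begin{equation}\label{eq:claim}
\sum\nolimits_j\sQ_j(\mathcal F)\ge1/16 .
\end{equation}
Under $\sQ_j$, the shape $(\omega,M^\top M)$ lies in $\cU$ with probability tending to one. So \eqref{eq:claim} proves the theorem once $\beta\le1/(20J)$. It suffices to prove \eqref{eq:claim} for nonrandomized estimators. Suppose that it fails.

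\emph{Step 1: one data set that suits all models.} Let $B^\circ(s)=\sum_Sw_S\,y_S(\theta(s))^\top$ be the template $B_N$ without its term $V$. We have $\eps\eta^2\le C/P$ and $\int\|V\|^2d\nu_N\le C\eps^{2r}\le C/P$. By Proposition \ref{prop:exp} and Markov's inequality, outside a set of $\nu_N$-mass $1/4$,
\begin{equation}\label{eq:close}
\|\bar M_j-B^\circ(s_j)\|\le C/\sqrt P\qquad\text{for all }j.
\end{equation}
Since $\nu_N\le\sQ_j$, the set where $\sQ_j(\mathcal F\mid X_N)>1/4$ for some $j$ also has $\nu_N$-mass at most $1/4$. Fix $X_N\in\cG_N$ outside both sets. This fixes $\widehat W$ and $B^\circ$.

\emph{Step 2: the norm of $\widehat W$.} Clearly $\widehat W\ne0$. Let $u$ be its leading left singular vector and let $\xi=\Omega^{1/2}M^\top\widehat W^\top u$. By \eqref{eq:post}, given $X_N$ and $Z$ this vector is Gaussian with covariance at least $c\|\widehat W\|_\op^2P^{-1}I_K$. Its posterior density is thus at most $C(\sqrt P/\|\widehat W\|_\op)^K$. Outside $\mathcal F$, it lies in the shell $|\|\xi\|^2-1|\le\beta$, whose volume is at most $C\beta$. This has posterior probability at least $3/4$, so
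\begin{equation}\label{eq:Wnorm}
\|\widehat W\|_\op\le C\beta^{1/K}\sqrt P .
\end{equation}

\emph{Step 3: $\widehat W$ whitens the template.} Fix $j$. By Lemma \ref{lem:cov}, \eqref{eq:Wnorm} and Chebyshev's inequality, $\|\widehat W(M-\bar M_j)\|\le C\beta^{1/K}$ with posterior probability at least $1/2$. Some $M$ satisfies this bound and lies outside $\mathcal F$. For this $M$, \eqref{eq:close} and \eqref{eq:Wnorm} give $\|\widehat WM-\widehat WB^\circ(s_j)\|\le C\beta^{1/K}$. Therefore
\[
\Pi(s):=\det\big(\widehat WB^\circ(s)\,\Omega\,B^\circ(s)^\top\widehat W^\top\big)
\qquad\text{satisfies}\qquad |\Pi(s_j)-1|\le C\beta^{1/K}\quad\text{for all }j.
\]

\emph{Step 4: extrapolation.} Each $y_S(\theta(s))$ is a polynomial in $s$ of degree at most $|S|\le m$. So $\Pi$ is a polynomial of degree at most $2mK=J-1$, defined for all real $s$. By \eqref{eq:trees},
\[
B^\circ(s)=\Big(\sum\nolimits_Sw_S\,f_S(\theta(s))^\top\Omega\Big)(G+sww^\top).
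\]
The last factor is singular at $s_*=-1/(w^\top G^{-1}w)$, so $\Pi(s_*)=0$. On the other hand, Lagrange interpolation at the fixed points $s_1,\dots,s_J$ gives $|\Pi(s_*)-1|\le C\beta^{1/K}$. This is a contradiction for small $\beta$, and \eqref{eq:claim} follows.
\end{proof}

\section{Conclusion}

For a generic spherical GMM, the limit of whitening is set by a count of rooted trees and lies polynomially below the spectral phase transition. Trees with $2r$ vertices determine the shape and can be estimated in linear time once $N\gg P^{1-1/(2r)}$. Smaller trees miss a direction in the space of shapes, and below this sample size so does every other statistic. The upper bound uses the uncentered mean of the data, and its constant is not uniform near non-regular shapes or in $K$. Rates that are uniform in these respects, and the exact exponent for estimating the weights alone, are not settled here.

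\end{document}
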